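# On the noise tolerance of the negative log-likelihood loss for structured prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Token-separable losses are not Bayes consistent, whereas the structured negative log-likelihood (NLL) loss is consistent when the model is well specified. We show that this ranking is reversed on nearly deterministic data. Separable losses recover any structure whose probability exceeds $1/2$. On a sentence of $n$ words, the NLL loss can get every token wrong although one structure has probability $1-O(\log n/n)$. This rate is tight for every single-root dependency tree, and for BIO tagging with at least two mention labels. The same rate holds for every loss that depends on the data only through its marginals and is consistent in the well-specified case.

## 1 Introduction

Taggers and parsers are usually trained either with the structured NLL loss (Lafferty et al., 2001) or with one classification loss per token (Zhang et al., 2017). Corro (2023) proved that the second option is not Bayes consistent for named-entity recognition (NER) and dependency parsing, and asked why it nevertheless works. The NLL loss succeeds on the two-word counterexamples of that paper, and on a similar example of Papay et al. (2022). In all these examples, the best structure has probability at most $0.4$.

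We ask a complementary question: **how probable must a structure be before the NLL loss is guaranteed to predict it?** We call *noise tolerance* the probability mass that can be moved arbitrarily to other structures without changing the prediction. We obtain the following values.

| Output space | Separable loss | NLL loss |
|---|---|---|
| BIO, one label, any sequence | $1/2$ | $1/2$ |
| BIO, two or more labels, worst sequence | $1/2$ | $(1+o(1))\log n/n$ |
| Any single-root tree | $1/2$ | $\Theta(\log n/n)$ |
| Any single-root tree of depth $o(n/\log n)$ | $1/2$ | $(1+o(1))\log n/n$ |

For example, give probability $0.9$ to any single-root tree on 50 words. The remaining mass can be placed so that a parser trained with the NLL loss, on infinite data, gets all 50 heads wrong.

It is known that the NLL loss with MAP inference is not calibrated in general (Nowak-Vila et al., 2019). Local training has been found advantageous when local decisions are easy (Punyakanok et al., 2005), and training on marginals when the model is misspecified (Domke, 2013). The threshold $1/2$ is familiar for max-margin losses (Liu, 2007; Nowak-Vila et al., 2022). The separable column of the table is essentially an observation of Dembczyński et al. (2012) on multi-label classification. Our contribution is the NLL column, which to our knowledge has not been determined before.

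## 2 Noise tolerance

We use the setting of Corro (2023). The set of parts $C$ is partitioned into $C_1,\dots,C_n$, the candidate tags or incoming arcs of each word. An output $y\in Y\subseteq\{0,1\}^C$ selects one part $y(m)$ in each $C_m$. We assume that $|Y|\ge2$ and that every part occurs in some output. Given scores $w=f(x)\in\mathbb R^C$, MAP inference returns a maximizer of $\langle w,y\rangle$ over $Y$.

Let $r(f)$ be the probability that this prediction is wrong, with ties broken by any fixed rule, and let $r^*$ be the optimal Bayes risk. For a surrogate loss, $\tilde r(f)$ is the surrogate risk and $\tilde r^*$ is its infimum over measurable $f$, assumed finite. Logarithms are natural.

We mostly fix the input and write $p$ for the conditional distribution of the output. Its *marginals* are the vector $\mathbb E_p[y]$. We call $p$ *positive* if $p(y)>0$ for all $y\in Y$.

**Definition 1.** A loss $\tilde\ell$ *recovers* $a\in Y$ from $p$ if $w\mapsto\mathbb E_p[\tilde\ell(w,y)]$ has a minimizer and $a$ is the unique MAP output of every minimizer. Its *noise tolerance* $\tau(a)$ is the supremum of the $t\in[0,1]$ such that it recovers $a$ from every positive $p$ with $p(a)>1-t$.

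The token-separable loss is
$$\tilde\ell_{\rm sep}(w,y)=-\langle w,y\rangle+\sum_{m=1}^n\log\sum_{j\in C_m}\exp w_j .$$

**Theorem 1.** *The token-separable loss has $\tau_{\rm sep}(a)=1/2$ for all $a\in Y$. Moreover, every scoring function satisfies*
$$r(f)\le 2r^*+\sqrt{2\,(\tilde r(f)-\tilde r^*)}.$$

*Proof.* Fix an input, let $a$ be a mode of $p$, and set $\varepsilon=1-p(a)$. The pointwise excess surrogate risk $\Delta$ is the sum over words of the KL divergence between the true marginal and the softmax of the scores.

Suppose that $\varepsilon<1/2$ and that $a$ is not the unique MAP output. Then, for some word $m$, another part of $C_m$ scores at least as high as $a(m)$. The softmax gives $a(m)$ probability at most $1/2$, while its marginal is at least $1-\varepsilon$. Pinsker's inequality gives $\sqrt{2\Delta}\ge1-2\varepsilon>0$.

In all cases, the pointwise error is therefore at most $2\varepsilon+\sqrt{2\Delta}$, and Jensen's inequality gives the risk bound. For positive $p$, minimizers exist and have $\Delta=0$, so $\tau_{\rm sep}(a)\ge1/2$. Equality holds because another output can have probability just above $1/2$ while $p(a)$ is just below $1/2$. ∎

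## 3 Negative log-likelihood loss

The Boltzmann distribution with scores $w$ is $q_w(y)\propto\exp\langle w,y\rangle$, and the NLL loss is $\tilde\ell_{\rm nll}(w,y)=-\log q_w(y)$. For positive $p$, minimizers exist and are exactly the $w$ for which $q_w$ has the marginals of $p$. They all define the same distribution $q$ (Wainwright and Jordan, 2008), which we call the *fit* of $p$. The NLL loss thus predicts a mode of $q$. Theorem 1 of Corro (2023) covers the well-specified case $q=p$.

We first show that $\tau_{\rm nll}$ is the price of consistency in that case. Call a loss *marginal-based* if it has the form $A(w)+\langle B(w),y\rangle+E(y)$. This includes Fenchel–Young losses (Blondel et al., 2020) and every loss $\sum_m\ell_m(w,y(m))$, convex or not.

**Theorem 2.** *Suppose that a marginal-based loss recovers the mode from every Boltzmann distribution that has a unique mode. Then its noise tolerance equals $\tau_{\rm nll}(a)$ for all $a\in Y$.*

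*Proof.* The loss has the same minimizers on $p$ and on its fit $q_w$. So it recovers $a$ whenever the NLL loss does.

Conversely, suppose that the NLL loss does not recover $a$ from a positive $p$ with $p(a)>1-t$. Then $q_w$ has a mode $b\ne a$, and $b$ is the unique mode of $q_{w+\eta b}$ for every $\eta>0$. For small $\eta$, the vector $p'=p+q_{w+\eta b}-q_w$ is a positive distribution with $p'(a)>1-t$. Its fit is $q_{w+\eta b}$, so the loss predicts $b$ on $p'$. ∎

**Lower bounds.** Suppose that $p(a)\ge1-\varepsilon$. We say that $y$ *deviates* at word $m$ if $y(m)\ne a(m)$. This event has the same probability $\varepsilon_m\le\varepsilon$ under $p$ and under its fit $q$. The expected number of deviations is
$$\lambda=\sum_m\varepsilon_m\le n\varepsilon .$$
Every $y\neq a$ deviates somewhere, so $q(y)\le\varepsilon$. Hence
$$q(a)>\varepsilon\quad\Longrightarrow\quad\text{the NLL loss recovers }a.\tag{1}$$
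The union bound $q(a)\ge1-\lambda$ gives only $\tau_{\rm nll}(a)\ge1/(n+1)$. We will prove bounds of the form $q(a)\ge e^{-O(\lambda)}$, which remain useful when $\lambda$ is large.

**Upper bounds.** The fit may spread the mass of $a$ over exponentially many outputs while keeping a rare competitor intact. To describe this, let $\mathcal Q$ be the closure of the set of Boltzmann distributions. It contains every distribution proportional to a product of nonnegative part weights.

**Definition 2.** A *trap of width $k$* for $a$ is a pair $b,c\in Y$ with the following properties.

1. The outputs $a$ and $c$ differ at exactly $k$ words. The $2^k$ *hybrids*, which follow $a$ or $c$ at each word, all belong to $Y\setminus\{b\}$.
2. For all $\delta,\theta\in(0,1)$, the following distribution $q_{\delta,\theta}$ belongs to $\mathcal Q$. With probability $\delta$, output $b$. Otherwise, output a hybrid in which each word independently follows $a$ with probability $\theta$.

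**Lemma 1.** *If $a$ has a trap $(b,c)$ of width $k\ge6$, then $\tau_{\rm nll}(a)\le(1+\log k)/k$. On the distributions that witness this bound, the NLL loss predicts $b$.*

*Proof.* Set $\varepsilon=(1+\log k)/k<1/2$, $\delta=1/k$ and $\theta=(1-\varepsilon)/(1-\delta)\in(1/2,1)$. Define
$$p^\circ(a)=1-\varepsilon,\qquad p^\circ(b)=\delta,\qquad p^\circ(c)=\varepsilon-\delta .$$
Then $p^\circ$ and $q^\circ=q_{\delta,\theta}$ have the same marginals. The most probable hybrid under $q^\circ$ is $a$, and
$$q^\circ(a)=(1-\delta)\theta^k=\frac{(1-\varepsilon)^k}{(1-1/k)^{k-1}}<e^{1-k\varepsilon}=\frac1k=q^\circ(b).$$
So $b$ is the unique mode of $q^\circ$.

It remains to check the standard fact that the fits of positive distributions tending to $p^\circ$ converge to $q^\circ$. Any limit point $q$ of these fits lies in $\mathcal Q$ and has the marginals of $q^\circ$. The cross-entropy against $q_w$ depends only on marginals, so for all $w$,
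$$H(q)+\mathrm{KL}(q\,\|\,q_w)=H(q^\circ)+\mathrm{KL}(q^\circ\|\,q_w),$$
where $H$ is the entropy. Letting $q_w\to q$ gives $H(q)\ge H(q^\circ)$. Letting $q_w\to q^\circ$ then gives $\mathrm{KL}(q\,\|\,q_w)\to0$, so $q=q^\circ$. ∎

On these distributions, the error of the NLL minimizer tends to $(k-1)/(1+\log k)$ times the optimal Bayes risk. By Theorem 1, this ratio never exceeds $2$ for the separable loss.

## 4 Named-entity recognition

**Problem definition.** Let $L$ be the set of mention labels. The tags are $\mathrm O$ and $\mathrm B_l,\mathrm I_l$ for $l\in L$, and $\mathrm I_l$ is allowed only right after $\mathrm B_l$ or $\mathrm I_l$. As in Corro (2023), there are no transition scores. One label suffices for the counterexample in that paper, but here the number of labels matters.

**Form of the fit.** Consider the graph with vertices $\beta_0,\dots,\beta_n$ and $(i,l)$ for $1\le i\le n$, $l\in L$, and with the following edges:

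- $\beta_{i-1}\to\beta_i$, for tag $\mathrm O$ at word $i$;
- $\beta_{i-1}\to(i,l)$, for tag $\mathrm B_l$ at word $i$;
- $(i-1,l)\to(i,l)$, for tag $\mathrm I_l$ at word $i\ge2$;
- $(i,l)\to\beta_i$, which closes a mention.

Outputs correspond bijectively to paths from $\beta_0$ to $\beta_n$. Let $F(e)$ and $F(v)$ be the probabilities under $p$ of using edge $e$ and vertex $v$. The fit of a positive $p$ is
$$q(y)=\prod_{e\in y}\frac{F(e)}{F(\mathrm{tail}(e))}.\tag{2}$$
Indeed, this Markov chain uses each edge $e$ with probability $F(e)$, by induction along the graph. It is a Boltzmann distribution because every edge indicator is linear in $y$. For a closing edge, the indicator is $y_{i,\mathrm B_l}+y_{i,\mathrm I_l}-y_{i+1,\mathrm I_l}$, where missing parts count as zero.

**Theorem 3.** *If $|L|=1$, then $\tau_{\rm nll}(a)=1/2$ for every BIO sequence $a$.*

*Proof.* Give $\beta_i$ the number $2i$ and $(i,l)$ the number $2i-1$. The edges are then all pairs $j\to j+1$ and $j\to j+2$ in $\{0,\dots,2n\}$.

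Let $p(a)=1-\varepsilon>1/2$ and $y\ne a$. Cut both paths at their common vertices. By (2), $q(y)/q(a)$ is a product with one factor $R$ for each segment on which the paths differ. We show that $R<1$.

Let $u<v$ be the ends of such a segment. An interior vertex $j$ cannot be skipped by both paths, as they would then share the edge $j-1\to j+1$. Also, no path skips two consecutive vertices. The interior vertices therefore belong alternately to $a$ and to $y$.

The edges used in the segment are $u\to u+1$, $v-1\to v$, and one edge skipping each interior vertex $j$. The latter has probability $1-F(j)$. With $\varphi_j=F(j)(1-F(j))$, we get
$$R=F(u\to u+1)^{\pm1}\;F(v-1\to v)^{\pm1}\;\frac{\prod_{j\in a}\varphi_j}{\prod_{j\in y}\varphi_j}.$$
Here the products run over interior vertices, and an exponent is $+1$ if the edge is in $y$ and $-1$ if it is in $a$.

Let $z_j\le\varepsilon$ be the probability that a path drawn from $p$ disagrees with $a$ about visiting $j$. Then $\varphi_j=z_j(1-z_j)$. We group the factors of $R$ as follows.

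- Pair each $j\in y$ such that $j>u+1$ with $j-1\in a$. A path that skips $j-1$ visits $j$, so $z_{j-1}\le z_j<1/2$ and $\varphi_{j-1}/\varphi_j\le1$.
- The remaining factor on the left is $F(u\to u+1)/\varphi_{u+1}$ if $u+1\in y$, and $1/F(u\to u+1)$ otherwise. Both are at most $1/(1-\varepsilon)$.
- The remaining factor on the right is $F(v-1\to v)$ if $v-1\in y$, and $\varphi_{v-1}/F(v-1\to v)$ otherwise. Both are at most $\varepsilon$.

Thus $R\le\varepsilon/(1-\varepsilon)<1$ and $\tau_{\rm nll}(a)\ge1/2$. Equality follows as in Theorem 1. ∎

**Theorem 4.** *If $|L|\ge2$ and $n\ge6$, then, uniformly in $L$,*
$$(1-o(1))\frac{\log n}{n}\le\min_{a\in Y}\tau_{\rm nll}(a)\le\frac{1+\log n}{n}.$$

*Proof.* For the upper bound, take $a=\mathrm O\cdots\mathrm O$, $b=\mathrm B_1\mathrm I_1\cdots\mathrm I_1$ and $c=\mathrm B_2\cdots\mathrm B_2$. For $s>0$, use the following weights:

- $\theta$ for each $\mathrm O$ and $1-\theta$ for each $\mathrm B_2$;
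- $s^{n-1}\delta/(1-\delta)$ for $\mathrm B_1$ at the first word, and $1/s$ for each $\mathrm I_1$;
- zero for all other parts.

The hybrids of $a$ and $c$ have total weight $1$. Every other sequence of nonzero weight starts with a mention of label 1. Those in which this mention has length $j$ have total weight $s^{n-j}\delta/(1-\delta)$. As $s\to0$, the distribution tends to $q_{\delta,\theta}$. So $(b,c)$ is a trap of width $n$, and Lemma 1 applies.

For the lower bound, take any $a$ with $p(a)\ge1-\varepsilon$. By (2),
$$-\log q(a)\le\sum_{e\in a}\frac{F(\mathrm{tail}(e))-F(e)}{F(e)}\le\frac{1}{1-\varepsilon}\sum_{e\in a}\big(F(\mathrm{tail}(e))-F(e)\big).$$
The last sum is the expected number of *departures*, that is, vertices of $a$ that the random path visits and leaves by a different edge.

A departure at $\beta_i$ or $(i,l)$ implies a deviation at word $i+1$. There is at most one departure for each $i$, since after a departure at $(i,l)$ only one of the two paths visits $\beta_i$. Hence
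$$q(a)\ge\exp\big(-\lambda/(1-\varepsilon)\big).$$
Fix $0<\kappa<1$ and let $\varepsilon=\kappa\log n/n$. Then $q(a)\ge n^{-\kappa-o(1)}>\varepsilon$ for large $n$, and we conclude by (1). ∎

## 5 Syntactic dependency parsing

**Problem definition.** Outputs are spanning arborescences of $\{0,\dots,n\}$ rooted at $0$, with arcs directed from heads to modifiers. We identify $y(m)$ with the head of word $m$, so that $\tilde\ell_{\rm sep}$ is the head selection loss. A tree is *single-root* if exactly one word has head $0$. The results below hold whether $Y$ contains all trees or only single-root trees.

**Probability of a tree under the fit.** We have no analogue of (2) for trees. Gurvits et al. (2024) bound probabilities from below in terms of marginals, but they require a strongly Rayleigh distribution and expectations within distance one of the target. Distributions over arborescences need not be strongly Rayleigh, and we need $\lambda$ of order $\log n$. Instead, we repack the deviations of four independent trees into two trees, using the following result.

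*Edmonds' theorem (1973).* A directed multigraph contains $k$ arc-disjoint spanning arborescences rooted at $0$ if and only if at least $k$ arcs enter every nonempty vertex set not containing $0$.

**Lemma 2.** *Let $q$ be a Boltzmann distribution over trees and let $a\in Y$. Suppose that each word deviates from $a$ with probability at most $\varepsilon$, and let $\lambda$ be the expected number of deviations. If $\gamma=1-6\varepsilon\lambda>0$, then*
$$q(a)\ge\sqrt\gamma\;16^{-\lambda/\gamma}.$$

*Proof.* Draw $y^1,\dots,y^4$ independently from $q$, and let $D$ be their total number of deviations. Let $G$ be the event that no word deviates in two of the four trees. Then $\Pr(G)\ge1-6\sum_m\varepsilon_m^2\ge\gamma$.

On $G$, consider the vector of arc multiplicities
$$g=y^1+y^2+y^3+y^4-2a .$$
Each arc of $a$ occurs in at least three of the four trees. So $g$ is a multigraph with $2n$ arcs that contains $a$.

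Let $S$ be a nonempty set of words. If at least two arcs of $a$ enter $S$, the same holds for $g$. Otherwise, exactly one arc of $a$ enters $S$. Each $y^i$ has an arc entering $S$, so $g$ has at least $4-2=2$ such arcs.

By Edmonds' theorem, $g=z^1+z^2$ for two trees $z^1,z^2$. Under the single-root constraint, $g$ has exactly two arcs leaving $0$, so both trees are single-root. Fix such a decomposition for each quadruple in $G$. Since scores are linear,
$$q(y^1)q(y^2)q(y^3)q(y^4)=q(a)^2\,q(z^1)\,q(z^2).$$

The pair $(z^1,z^2)$ determines $D$ and the $D$ deviating arcs, which are the arcs of $z^1+z^2$ outside $a$. The quadruple is then determined by assigning each of these arcs to one of four trees. At most $4^D$ quadruples therefore map to a given pair. Summing over pairs,
$$\mathbb E\big[4^{-D}\mathbf 1_G\big]\le q(a)^2\sum_{z^1,z^2\in Y}q(z^1)q(z^2)=q(a)^2 .$$
Finally, $\mathbb E[D\mid G]\le4\lambda/\gamma$. By Jensen's inequality, the left-hand side is at least $\gamma\,4^{-4\lambda/\gamma}$. ∎

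**Theorem 5.** *For every single-root tree $a$ on $n\ge8$ words,*
$$\Big(\frac1{\log16}-o(1)\Big)\frac{\log n}{n}\le\tau_{\rm nll}(a)\le\frac{1+\log(n-2)}{n-2},$$
*where the $o(1)$ term does not depend on $a$. On the distributions that witness the upper bound, the predicted tree has no arc in common with $a$.*

*Proof.* For the lower bound, fix $0<\kappa<1/\log16$ and suppose that $p(a)\ge1-\varepsilon$ with $\varepsilon=\kappa\log n/n$. Then $\gamma\ge1-6n\varepsilon^2\to1$. Lemma 2 gives $q(a)\ge n^{-\kappa\log16-o(1)}>\varepsilon$ for large $n$, and (1) applies.

For the upper bound, renumber the words so that $a(m)<m$ for all $m$. Since $a$ is single-root, we have $a(1)=0$, $a(2)=1$, and $a(m)\ne0$ for $m\ge2$. Define $b$ and $c$ as follows:

- $b(m)=m+1$ for $m<n$, and $b(n)=0$;
- $c(1)=0$, $c(2)=1$, and $c(m)\in\{1,2\}\setminus\{a(m)\}$ for $m\ge3$.

The chain $b$ is a single-root tree that shares no arc with $a$ or $c$. Every hybrid of $a$ and $c$ is a single-root tree, because each head precedes its modifier. For $s>0$, give arcs the weights below, and give all other arcs weight zero.

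| Word | Head $a(m)$ | Head $c(m)$, if different | Head $b(m)$ |
|---|---|---|---|
| $m=1$ | $1-\delta$ | – | $\delta s^{1-n}$ |
| $m=2$ | $1$ | – | $s$ |
| $m\ge3$ | $\theta$ | $1-\theta$ | $s$ |

Consider a tree of nonzero weight in which word 1 has head 2. Following heads from word 1 must lead to word $n$, the only other word that can attach to $0$. Each step increases the index by at most one, so every step $m\mapsto m+1$ is taken. The tree is therefore $b$, and its weight is $\delta$.

Now consider the trees in which word 1 has head $0$. Those that use an arc of $b$ have weight $O(s)$. The others are the hybrids, which have total weight $1-\delta$.

As $s\to0$, the distribution tends to $q_{\delta,\theta}$. So $(b,c)$ is a trap of width $n-2$, and Lemma 1 applies. ∎

The example in the introduction uses this trap with $n=50$, $\varepsilon=0.1$ and $\delta=0.02$. The limiting fit gives $b$ probability $0.02$, and gives $a$ only $0.98\,(45/49)^{48}\approx0.0164$.

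Appendix A shows that the upper bound of Theorem 5 is asymptotically exact for trees of depth $o(n/\log n)$.

## 6 Conclusion

The structured and separable losses are consistent under different assumptions. The NLL loss succeeds when the data follows the model, however ambiguous the sentence is. The separable loss succeeds when one structure has a majority, however the rest is distributed. For long sentences, no marginal-based loss offers both guarantees in dependency parsing or in NER with several labels.

This gives one answer to the question raised by Corro (2023). At any sentence length, the inconsistency of the separable loss costs at most a factor of two in risk. The NLL loss can lose a factor of order $n/\log n$.

## Limitations

For trees of depth $\Omega(n/\log n)$, we determine the order of the tolerance but not its leading constant, which lies between $1/\log16\approx0.36$ and $1$.

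Our noise is adversarial. The lower bounds show that a failure at small noise level $\varepsilon$ requires $\lambda=\Omega(\log(1/\varepsilon))$, so the minority annotations must differ from the majority on many words. We do not claim that this is common in real corpora. We also assume unrestricted scoring functions and infinite data, and we do not treat transition scores, higher-order parsers or projectivity constraints.

## A The leading constant for trees of moderate depth

The *depth* of a tree is the largest number of arcs on a path from $0$.

**Theorem 6.** *For single-root trees $a$ of depth $d=o(n/\log n)$, we have $\tau_{\rm nll}(a)=(1+o(1))\log n/n$.*

*Proof.* The upper bound is in Theorem 5. For the lower bound, let $q$, $\varepsilon$ and $\lambda$ be as in Lemma 2. We show that, when $(d+1)\varepsilon<1$,
$$q(a)\ge\exp\Big(-\frac{\lambda}{1-(d+1)\varepsilon}\Big).\tag{3}$$
For $\varepsilon=\kappa\log n/n$ with $0<\kappa<1$, this gives $q(a)\ge n^{-\kappa-o(1)}>\varepsilon$ for large $n$, and (1) applies.

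First let $Y$ contain all trees, and write $q=q_w$. Consider the random walk that moves from a word $m$ to a head $h$ with probability proportional to $\exp w_{h,m}$. For a vertex set $R\ni0$, draw a spanning forest with root set $R$, with probability proportional to the product of its arc weights. By Wilson (1996), the probability that $h$ lies in the tree rooted at $j\in R$ equals the probability that the walk from $h$ first meets $R$ at $j$.

Renumber the words so that $a(m)<m$ for all $m$. Fix $m$, and write $\pi=a(m)$, $\omega_h=\exp w_{h,m}$ and $R=\{0,\dots,m-1\}$. Let $u(h)$ be the probability that the walk from $h$ reaches $0$ before $m$.

Deleting the arc into $m$ is a bijection from trees with $y(m)=h$ to forests rooted at $\{0,m\}$ in which $h$ lies in the tree of $0$. Thus
$$q\big(y(m)=h\big)=K\omega_h\,u(h),$$
where $K$ is the total weight of forests rooted at $\{0,m\}$ divided by the total weight of trees.

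Let $j\in R$. With probability at least $1-(d+1)\varepsilon$, a tree agrees with $a$ at $m$ and along the path of $a$ from $0$ to $j$. This path avoids $m$, so deleting the arc into $m$ leaves $j$ in the tree of $0$. Hence
$$K\omega_\pi\,u(j)\ge1-(d+1)\varepsilon\qquad\text{for all }j\in R .$$

Now condition on agreement with $a$ at words $1,\dots,m-1$. The remaining arcs form a weighted random forest rooted at $R$. By the same deletion argument, the conditional probability that $y(m)=h$ is proportional to $\omega_h v(h)$, where $v(h)$ is the probability that the walk from $h$ reaches $R$ before $m$.

We have $v(\pi)=1$, and the strong Markov property gives $u(h)\ge v(h)\min_{j\in R}u(j)$. The conditional odds of a deviation at $m$ are therefore
$$\sum_{h\ne\pi}\frac{\omega_hv(h)}{\omega_\pi}\le\frac{\sum_{h\ne\pi}K\omega_hu(h)}{K\omega_\pi\min_{j\in R}u(j)}\le\frac{\varepsilon_m}{1-(d+1)\varepsilon}.$$
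Multiplying the conditional probabilities of agreement over $m$, and using $1/(1+x)\ge e^{-x}$, proves (3).

Finally, a Boltzmann distribution over single-root trees is the limit of the unconstrained distributions obtained by subtracting $M\to\infty$ from the scores of all arcs leaving $0$. The marginals converge as well, so (3) passes to the limit. ∎
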